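# Tight Bounds on the Number of Agents in Finite-State Diffusion Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Diffusion Search (SDS) looks for the best match among N positions with agents that hold one position and one bit each. We determine how small the population can be if the bit is replaced by any fixed finite memory and the SDS rule by any other fixed rule. As in SDS, agents poll one another uniformly at random and can only keep, copy, redraw or test a position. Tests are independent. They succeed with probability at least α at the best match and at most β elsewhere, for fixed 0 < β < α < 1.

Every rule needs Ω(log N / log log N) agents to hold a majority at the best match, however long it runs. We construct a single rule which, started from a common state, attains this order for all α and β. If the search must also work from arbitrary internal states, the optimal order is log N, and SDS attains it when α − β > 2(1 − α). Under that requirement every rule has a discrimination threshold: if α is close enough to β and N is large, no number of agents suffices.

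## 1. Introduction

Stochastic Diffusion Search was proposed by Bishop [1] for locating a pattern in noisy data. Nasuto and Bishop [2] modelled it as a Markov chain. They proved that all agents are absorbed at a perfect match, whereas an imperfect match yields only a statistical equilibrium. Their experiments showed that the search depends strongly on the discrimination between the best match and the noise.

Later work treated the running time [3] and the steady state [4]. Myatt, Bishop and Nasuto [5] found, by a mean-field analysis, that a stable cluster requires α(2 − β) > 1, where α and β are the success probabilities of a test at the best match and elsewhere.

Similar imitation dynamics have been studied for multi-armed bandits, with guarantees for populations at least proportional to the number of options [6, 7]. In population genetics, Cerf [8] established an error threshold for the Wright–Fisher model, together with a critical population logarithmic in the number of genotypes.

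All these results concern particular rules. They leave open which limitations belong to SDS and which belong to every population of equally simple agents. Cover and Hellman [9] do bound the performance of every finite automaton on a two-armed bandit. Their bound, however, depends on the total number of states, which for a swarm can be a polynomial of arbitrarily high degree in its size.

In this article we will consider all finite-state rules that use the operations of SDS. For fixed 0 < β < α < 1 and N → ∞ the results are as follows.

| Initial internal states | Least number of agents | One rule for all α > β? |
|---|---|---|
| Prescribed | Θ(log N / log log N) (Propositions 1, 2) | Yes (Proposition 2) |
| Arbitrary | Θ(log N) (Propositions 3, 4) | No, with any number of agents (Proposition 5) |

The equilibrium of SDS in [2] does not depend on the initial configuration. We will see that recovery from every start already forces both a logarithmic population and a threshold. If the initial states may be prescribed, the threshold can be removed and the population reduced by a factor of order log log N, but no further. The rule that does this still adapts to a change of search space, within N(log N)^{O(1)} iterations.

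Several of our tools are borrowed. Letting extra agents imitate existing ones, and then applying Dickson's lemma, is standard in parameterised verification; see Bouyer et al. [10]. The observation that abundant states produce abundant states is a version of Doty's density lemma [11]. A leader that measures time by repeated rare encounters comes from Angluin et al. [12]. The use of long runs of outcomes in finite-memory decisions goes back to Robbins [13].

## 2. Stochastic Diffusion Search

Suppose that a word is sought in a corrupted text. Each agent points to a possible position of the word and tests it by checking one random letter. The agent is *active* if the letter agrees and *inactive* otherwise.

In the diffusion phase an active agent keeps its position, while an inactive agent polls a random agent. It copies the position of that agent if the latter is active, and otherwise draws a new position at random. Then all agents test again.

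An agent never reads its position as a number, nor compares it with another position, and it knows neither the size of the text nor that of the population. We will retain these restrictions and allow everything else to vary. Agents may remember several test results, take on roles, or pass messages from a finite alphabet.

## 3. Model

There are N ≥ 2 positions and M agents. Position y has a *score* $p_y$, the probability that a test at y succeeds. All tests and random choices are independent.

**Definition 1.** A *rule* consists of a finite set Q of states and two finite tables of probabilities, all independent of M and N. Each agent has a state and a position. In each iteration all agents simultaneously perform two steps.

1. *Diffusion.* The agent polls one of the M agents uniformly at random, possibly itself, as in [2]. According to the first table, applied to the two states, it chooses an intermediate state and an action. The action is to *keep* its position, *copy* that of the polled agent, or *draw* a uniformly random one.
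2. *Testing.* The agent tests its position. According to the second table, applied to the intermediate state and the outcome, it chooses its new state.

In an *(α, β)-space* one position x, the target, has score at least α, and all the others have score at most β. In the notation of [2], α = 1 − p⁻ and β = p⁺. Let $K_n$ be the number of agents at x after n iterations.

**Definition 2.** A population started in given states *locates the target* among N positions if, for every (α, β)-space of size N and all initial positions,

$$\liminf_{n\to\infty} P\{K_n>M/2\}\ge 2/3 .$$

The search is *self-stabilising* if this holds for every assignment of initial states.

For the lower bounds we assume that all scores lie in [δ, 1 − δ], with δ > 0. They therefore apply to the space with score α at x and β elsewhere. They are stated for initial positions different from x. Uniformly random initial positions add at most M/N to the bounds on $P\{K_n>0\}$.

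A *move* specifies an agent's state, the polled state, the action and the new state. Under our assumption the set of possible moves does not depend on the scores. Given the first two states, each possible move has probability at least ρ, whatever the positions, where ρ > 0 depends only on the rule and δ.

A *run* specifies polls and possible moves for all agents over finitely many iterations. Each iteration of a given run takes place with conditional probability at least

$$\eta=(\rho/M)^M .$$

We regard each initial position and each draw as creating a new *token*, which is passed on when the position is kept or copied. The *pattern* of a token is the word in $(Q\times\{0,1\})^M$ that lists the states of the agents and marks the holders of the token. A run determines the evolution of the pattern.

We will use Dickson's lemma [14]: every subset of $\mathbb N^d$ has finitely many minimal elements in the coordinatewise order.

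**Lemma 1.** *For each rule there is D ≥ 1, independent of M, such that if some run leads from a pattern c to a pattern c′, then a run of at most D iterations does so.*

**Proof.** Associate with such a pair (c, c′) the matrix whose entry (a, a′) counts the agents with letter a in c and letter a′ in c′. Consider all the matrices arising in this way, for all M. There are finitely many possible supports, and finitely many minimal matrices with each support. Fix one run for each minimal matrix, and let D bound the lengths of these runs.

Given (c, c′), choose a minimal matrix below its matrix and with the same support. There is a surjection φ from the M agents onto the agents of the corresponding fixed run which preserves initial and final letters. Let agent i make the moves of φ(i), always polling a preimage of the agent polled by φ(i). By induction i has the same letter as φ(i) at every step. This is a run from c to c′. ■

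## 4. Convergence from prescribed initial states

Call a token *permanent* at a given time if no run leads from its current pattern to an unmarked one. A permanent token remains permanent and always has a holder. Hence at most M tokens ever become permanent.

**Proposition 1.** *For every rule and δ > 0 there is C with the following property. If the scores lie in [δ, 1 − δ] and no agent starts at x, then for all initial states and all M, N and n,*

$$P\{K_n>0\}\le \frac{(2M)^{CM}}{N}.$$

**Proof.** First consider tokens which are not permanent at time n. By Lemma 1, a token that is not permanent loses all its holders within D iterations with probability at least $\eta^D$.

A given agent draws x in iteration t with probability at most 1/N. If the resulting token is held and not permanent at time n, the same was true at every time from t onwards. Given the history up to time t, this has probability at most $(1-\eta^D)^{\lfloor (n-t)/D\rfloor}$. Summing over agents and over t, these tokens contribute at most $MD\eta^{-D}/N$.

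Now consider permanent tokens. Call iteration t *open* if, from the states at time t − 1, there is a run in which a token drawn in its first iteration becomes permanent. By Lemma 1 this run can be taken to have length at most D + 1. Thus an open iteration creates an eventually permanent token with conditional probability at least $\eta^{D+1}$. There are at most M such tokens, so

$$\sum_{t\ge1}P\{t\text{ is open}\}\le M\eta^{-D-1}.$$

Whether t is open is decided before its draws are made, and x is then drawn with probability at most M/N. A permanent token at x must come from an open iteration. Altogether,

$$P\{K_n>0\}\le \frac{MD\eta^{-D}+M^2\eta^{-D-1}}{N},$$

which has the required form. ■

It follows that Ω(log N / log log N) agents are needed even to keep one agent at the target with constant probability. The bound includes rules that eventually stop exploring. The restriction on the scores matters, since a single SDS agent eventually finds and keeps a unique perfect match.

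We will now construct a rule which attains the bound. It elects a leader, which uses the other agents as a counter in order to test a position about log M times. The leader passes on successful positions very sparingly, so that positions reproduce much as in Moran's model [15].

**The rule R.** Initially every agent is a leader at step 1 below. Each leader displays a fair random bit, renewed in every iteration. A leader with bit 0 that polls a leader with bit 1 becomes a dark follower. At least one leader therefore always remains. Followers are *dark*, *lit* or *armed*.

A leader measures time in *phases*. A phase consists of blocks of five iterations, and ends with the first block in which all five of its polls find a leader. The leader displays the name of its current phase and repeats the following cycle.

1. *Selection.* The leader waits until it polls a follower. It then copies or draws, each with probability 1/2.
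2. *Phase LIGHT.* A follower that polls the leader becomes lit.
3. *Phase ARM.* A lit follower that polls the leader becomes armed. If the leader polled no lit or armed follower during the phase, it goes to step 5.
4. *Phase HALVE.* An armed follower that polls the leader becomes lit or dark, each with probability 1/2. If the leader's test fails in the last iteration of the phase, it ends the cycle with probability 1/2. In all other cases it returns to step 3.
5. *Announcement.* The leader displays FIRST for one iteration and SECOND for the next, and then ends the cycle. A follower that polls FIRST and SECOND in consecutive iterations copies at the second poll.

All other test outcomes are ignored, and all other positions are kept. This requires finitely many states, and the rule does not involve α or β. Put

$$m=M-1,\qquad \ell=\log_2 m,\qquad w(p)=\Big(\frac{1+p}{2}\Big)^{\ell}\ge \frac1m .$$

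**Lemma 2.** *Suppose that M exceeds a suitable absolute constant and there is exactly one leader.*

*(a) Given the history up to the selection of a position of score p, the probability that the cycle ends in an announcement lies between w(p)/16 and 3w(p).*

*(b) From any configuration, the current cycle ends within M⁷ iterations with probability at least 1/2.*

**Proof.** A phase has expected length 5M⁵. Call it *complete* if during it every follower polls the leader and the leader polls every follower. A specified one of these 2m polls is missing with probability at most

$$\sum_{j\ge1}(1-1/M)^{j-1}M^{-5}=M^{-4}.$$

So a phase is incomplete with probability at most $2M^{-3}$.

Give each follower i a sequence of fair coins for use in HALVE. Let $G_i$ be the index of its first coin that says "dark", and let $H=\max_i G_i$. Then EH ≤ 2m. Fix also the leader's decisions at step 4 in advance. Each says "continue" independently with probability θ = (1 + p)/2 ≥ 1/2. The polls following the selection define an infinite sequence of phases, independent of these coins and decisions.

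If the first 2H + 2 phases are complete, each follower that is not yet dark uses exactly one coin in each HALVE. The leader then announces precisely when its first H decisions say "continue". Hence the probability of an announcement differs from $E\theta^H$ by at most

$$(2EH+2)\cdot 2M^{-3}\le 8M^{-2}\le w(p)/16,$$

where the last inequality holds for M ≥ 128.

A union bound gives P{H > ℓ + 2} ≤ 1/2, so $E\theta^H\ge w(p)/8$. For the upper bound, write $G_i=\lceil\log_2(1/U_i)\rceil$ with $U_i$ uniform on (0, 1). Then $E2^{-H}\le E\min_i U_i=1/M$. Since $\theta^H\le\theta^\ell(1+2^{\ell-H})$, we obtain $E\theta^H\le 2w(p)$. This proves (a).

For (b), let the current selection or phase finish, and define H from the unused coins. If the next 2H + 2 phases are complete, the cycle ends at most two iterations after them. This whole period has expected length O(M⁶), and completeness fails with probability $O(M^{-2})$. Markov's inequality finishes the proof. ■

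**Proposition 2.** *Let 0 < β < α < 1 and $\kappa=\log_2\frac{1+\alpha}{1+\beta}$. There is $M_0=M_0(\kappa)$ such that, for M ≥ M₀, in every (α, β)-space and from every configuration containing a leader, the rule R satisfies*

$$P\{K_n\le M/2\}\le N^2M^{-\kappa M/9}\qquad\text{for all } n\ge NM^{13}.$$

**Proof.** Put $\lambda=m^{\kappa/2}$ and u = w(α), so that w(β) = u/λ². We may assume that 6144 ≤ λ ≤ m.

Suppose first that there is one leader. Let F be the number of followers at x at the end of a cycle, let $V=\lambda^{-F}$, and let V′ be the value of V one cycle later. By Lemma 2, the next cycle announces x with probability at least (F/m + 1/N)u/32. It announces another position with probability at most 3u/λ². In an announcement each follower copies independently with probability $M^{-2}$.

Let F ≤ 3m/4. An announcement of x then increases F, and so at least halves V, with probability at least m/(8M²). An announcement of another position multiplies V in expectation by at most $(1+\lambda/M^2)^F\le 1+2\lambda F/M^2$. Therefore, conditionally on the past,

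$$\frac{EV'}{V}-1\le-\frac{u(F+m/N)}{512M^2}+\frac{6uF}{\lambda M^2}\le-\frac{um}{512NM^2}\le-\frac{1}{NM^3}.$$

If F > 3m/4, then $EV'\le V(1+\lambda/M^2)^F\le3\lambda^{-3m/4}$. In both cases,

$$EV'\le\Big(1-\frac1{NM^3}\Big)V+3\lambda^{-3m/4}.$$

Iterating from V ≤ 1 and applying Markov's inequality, we find that after j ≥ NM⁵ cycles

$$P\{F_j\le M/2\}\le\lambda^{M/2}\big(e^{-M^2}+3NM^3\lambda^{-3m/4}\big)\le4NM^3\lambda^{-(M-3)/4}.\tag{1}$$

To pass from cycles to iterations, divide the last $NM^{13}$ iterations up to time n into NM⁶ windows of length M⁷. A window starting with several leaders is *good* if their number falls during it. A window starting with one leader is good if a cycle ends during it.

While there are several leaders, each pair of iterations removes one with probability at least 1/(4M). Together with Lemma 2(b), this shows that each window is good with conditional probability at least 1/2. By Hoeffding's inequality [16], at least NM⁶/4 ≥ NM⁵ + M windows are good, except with probability $e^{-NM^6/8}$.

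Number the ends of cycles from 0, starting with the first one after time $n-NM^{13}$ at which there is a single leader. Outside the exceptional event, the last end of a cycle up to time n has an index j between NM⁵ and $NM^{13}$. Followers change position only at the end of a cycle, so $K_n\ge F_j$. A union bound over j in (1) gives

$$P\{K_n\le M/2\}\le e^{-NM^6/8}+4N^2M^{16}m^{-\kappa(M-3)/8}.$$

For large M this is at most $N^2M^{-\kappa M/9}$. ■

Take M = ⌈20 ln N / (κ ln ln N)⌉. The error probability then tends to zero, and the required number of iterations is N(log N)^{O(1)}. Thus Proposition 1 gives the exact order of the least population. Since a leader is always present, Proposition 2 applies afresh after any change to another (α, β)-space.

## 5. Convergence from arbitrary initial states

The rule R fails if it is started without a leader. SDS has no such weakness. When all scores lie in (0, 1), all its agents can fail together and then redraw, so its limiting distribution does not depend on the start. We will now find the cost of this robustness.

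**Proposition 3.** *For every rule and δ > 0 there is C with the following property. For each M there is an assignment of initial states such that, whenever the scores lie in [δ, 1 − δ] and no agent starts at x,*

$$P\{K_n>0\}\le C^M/N\qquad\text{for all } N \text{ and } n.$$

**Proof.** Suppose that there is a state q such that no run starting with all agents in q, for any number of agents, contains a draw. Starting all agents in q then gives $K_n=0$.

Otherwise fix, for each q, a *reference run* which starts with all its agents in q and has a draw in its last iteration. Let h bound the numbers of agents and of iterations in these runs.

Choose initial states from which no subsequently drawn token can become permanent. Such states exist, since otherwise we could concatenate M + 1 runs and obtain M + 1 permanent tokens.

We claim that, from any time on, a drawn token loses all its holders within C₁M iterations with conditional probability at least $C_1^{-M}$. Here C₁ depends only on the rule and δ. Given this claim, the first part of the proof of Proposition 1 yields $P\{K_n>0\}\le C_1M^2C_1^M/N$, as required.

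*Many holders.* Suppose that the token has k ≥ h|Q| holders, and put a = 1/(2h|Q|). At least k/|Q| holders share a state q. From them form disjoint teams of size at least ak, one for each agent of the reference run for q.

Require each team to imitate its agent, with every member polling some member of the appropriate team. This has probability at least ρak/M per member and iteration. Require also that the M − k agents without the token poll only one another. This has probability $(1-k/M)^{M-k}\ge e^{-k}$ per iteration.

All these requirements are met with probability at least

$$\Big(\frac{\rho ak}{eM}\Big)^{hk}.$$

One team has then just redrawn, and no new holder has appeared. At most (1 − a)k holders remain.

Repeat this step until there are fewer than h|Q| holders. There are at most M steps, and after j of them $k\le(1-a)^jM$. The function k ln(eM/(ρak)) increases on (0, M]. Hence all the steps succeed with probability at least

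$$\exp\Big(-hM\sum_{j\ge0}(1-a)^j\ln\frac{e}{\rho a(1-a)^j}\Big)=e^{-O(M)}.$$

*Few holders.* The token is not permanent, so its marks can still be erased. Consider the erasable patterns, of any length, having the same number of each marked letter as the present one. By Dickson's lemma their vectors of letter counts have finitely many minimal elements. There are also only finitely many possibilities for the marked counts.

Consequently there is a constant B such that some group of at most B agents, including all the holders, can erase the token within B iterations while polling only inside the group. The probability that it does so, while the other agents poll only one another, is at least $(\rho/(eM))^{B^2}$. This proves the claim. ■

Every self-stabilising search therefore needs Ω(log N) agents. In particular SDS does, from any start.

To see that this order is attained, let $\mathrm{SDS}_\mu$ be the following two-state rule. It acts like SDS, except that an inactive agent polling an inactive agent draws with probability μ and otherwise keeps its position. Standard SDS is the case μ = 1. The proof below is a routine drift argument.

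**Proposition 4.** *Let 0 < β < α < 1, 0 < μ ≤ 1 and 2μ(1 − α) < α − β. There are c, C > 0 such that, in every (α, β)-space and from every configuration, $\mathrm{SDS}_\mu$ satisfies*

$$P\{K_n\le M/2\}\le CNe^{-cM}\qquad\text{for all } n\ge CNM.$$

**Proof.** Condition on the history just before a testing step, with K = zM agents at x. After the tests let A of them be active, and let I be the total number of inactive agents. Given the tests, the next value K′ is a sum of independent indicators, with mean at least

$$A+\frac{IA}{M}+(1-\mu)\frac{(K-A)I}{M}\ \ge\ \Lambda:=A+zI-\mu(K-A).$$

The quantity Λ is an affine function of the test outcomes. Its coefficients are 1 + μ − z ∈ [0, 2] for agents at x and −z for the others, so their squares sum to at most 5K. Moreover EΛ ≥ KΓ(z), where

$$\Gamma(z)=1+(\alpha-\beta)(1-z)-\mu(1-\alpha).$$

For s > 0 and $\omega=1-e^{-s}$, Hoeffding's lemma [16] gives

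$$Ee^{-sK'}\le Ee^{-\omega\Lambda}\le\exp\big(-K(\omega\Gamma(z)-\omega^2)\big).\tag{2}$$

By assumption Γ(1/2) > 1 and Γ(1) > 1/2. Choose σ ∈ (1/2, 1) with Γ(σ) > 1. The function zΓ(z) is concave, so its minimum σ′ on [σ, 1] exceeds 1/2. Fix s so small that ωΓ(σ) − ω² > s and ωσ′ − ω² > s/2.

Put $V=e^{-sK}$. For 1 ≤ K ≤ σM, (2) shows that V contracts in expectation by a constant factor. For K > σM it gives $EV'\le e^{-M(\omega\sigma'-\omega^2)}$. For K = 0 a given agent draws x with probability at least μ(1 − β)²/N. So, for some c > 0, in all cases

$$EV'\le(1-c/N)V+e^{-(s/2+c)M}.$$

It follows that $P\{K_n\le M/2\}\le e^{sM/2-c(n-1)/N}+(N/c)e^{-cM}$, which proves the assertion. ■

Thus O(log N) agents suffice for each pair α > β if μ is chosen small enough for that pair. One might hope for a better rule which needs no such tuning. Our last result shows that there is none.

**Proposition 5.** *For every rule and δ > 0 there are ε > 0 and C with the following property. For each M there is an assignment of initial states such that, whenever the scores lie in [δ, 1 − δ] and differ by at most ε, and no agent starts at x,*

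$$EK_n\le CM/N\qquad\text{for all } N \text{ and } n.$$

**Proof.** We will find initial states from which the expected number of holders of every drawn token decays geometrically, uniformly for large M.

*Step 1: the initial states.* For A ⊆ Q, let Φ(A) be the set of new states of possible moves in which the agent's state and the polled state both lie in A. The map Φ is monotone and sends nonempty sets to nonempty sets. As it acts on a finite set, there is r ≥ 1 with $\Phi^{2r}=\Phi^r$.

Let S be a minimal nonempty set with $\Phi^r(S)=S$. For q ∈ S, the set $\Phi^r(\{q\})$ is a nonempty subset of S fixed by $\Phi^r$. Hence

$$\Phi^r(\{q\})=S\qquad\text{for all } q\in S.\tag{3}$$

Start all agents in one state of S. At times divisible by r all states then lie in S.

A *derivation* is a complete binary tree of height r, with states of S at the leaves and a possible move at each inner node. The two children of a node supply the agent's state and the polled state. Following the actions down from the root shows whether its token was drawn inside the tree or inherited from a leaf.

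Call q′ ∈ S *fresh* if some derivation with root state q′ has its token drawn inside the tree. Write q → q′ if some such derivation inherits its token from a leaf in state q. Let Y consist of the fresh states and all states reachable from them along arrows. Any r iterations of an agent's actual history, starting at a time divisible by r, unfold into a derivation. So, at times divisible by r, all holders of drawn tokens have states in Y.

*Step 2: an idealised process.* Fix a time divisible by r and a drawn token with k holders. Let p be the least score.

Consider a complete binary tree whose leaves independently receive the state and mark of a uniformly random agent. Each inner node applies the rule to its children with independent randomness, and every test succeeds with probability p. Let $\pi_j(q)$ be the probability that a node of height jr has state q. Let $f_j(q)$ be the probability that it is marked given that state, or 0 if $\pi_j(q)=0$. Each $\pi_j$ is supported in S, and each $f_j$ vanishes outside Y.

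Some state has $\pi_j(q)\ge1/|Q|$. By (3), every state of S is the root of a derivation with all its leaves in that state. Therefore

$$\pi_j(q)\ge a:=(\rho/|Q|)^{2^r}\qquad\text{for all } q\in S,\ j\ge1.$$

For j ≥ 1, each derivation consequently appears below a given node of height (j + 1)r with probability at least $b:=(a\rho)^{2^r}$.

Given that this node has state q′, let $B_j(q',q)$ be the probability that it inherits its token from a node of height jr in state q. Moves in the idealised tree do not depend on marks, so

$$f_{j+1}(q')=\sum_{q\in S}B_j(q',q)f_j(q).$$

Every row of $B_j$ sums to at most 1. For j ≥ 1, the row of a fresh state sums to at most 1 − b, and $B_j(q',q)\ge b$ whenever q → q′.

Every state of Y can be reached from a fresh state along fewer than |Q| arrows. Its row in a product of |Q| consecutive such matrices therefore sums to at most $1-b^{|Q|}$. Thus

$$\max_q f_{j+|Q|}(q)\le(1-b^{|Q|})\max_q f_j(q)\qquad(j\ge1).$$

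A marked node needs a marked leaf below it, so $\max_q f_1(q)\le 2^rk/(aM)$. Hence there is a multiple T of r, depending only on the rule and δ, such that a node of height T is marked with probability at most k/(4M).

*Step 3: comparison with the search.* Put $L=2^T$ and ε = 1/(8L²), and suppose that M ≥ 8L³. Choose a uniformly random agent T iterations after the fixed time. Unfold its history into a tree of height T, in which the children of a node are the same agent and the agent it polled, one iteration earlier.

This tree can be generated from L independent uniform agent labels, one for the root and one for the poll at each inner node. Give each inner node its own further randomness, including a uniform variable U on (0, 1). A test at y succeeds when $U\le p_y$. If the same agent occurs twice at one level, the later occurrence reuses the poll and the randomness of the first.

Without this reuse, and with p in place of every score, the same variables generate the idealised tree. The two trees have the same states and marks unless two labels coincide or some U lies in (p, p + ε].

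The actual root can be marked only if one of the L labels is a holder. The probability that some label is a holder and one of these discrepancies occurs is at most

$$L\,\frac kM\Big(\frac{L^2}{M}+L\varepsilon\Big)\le\frac{k}{4M}.$$

Together with Step 2, this shows that the expected number of holders after T iterations is at most k/2.

*Step 4: summation.* In one iteration the expected number of holders at most doubles, since a new holder must poll an old one. Combining this with Step 3, a token drawn at time t has at most $C_2\,2^{-(n-t)/T}$ expected holders at time n, whatever its position. Here C₂ depends only on the rule and δ. At most M/N tokens are drawn at x per iteration on average, and summing over t gives $EK_n\le CM/N$.

For the finitely many values M < 8L³, the assertion follows from Proposition 3 after enlarging C. ■

For these spaces the expected number of agents at the target is at most a constant times what blind sampling would give. In particular $P\{K_n>M/2\}\le 2C/N$, so for N > 3C no population size makes the search self-stabilising. A threshold such as that of [5] can be lowered by changing the rule, as in Proposition 4, but it cannot be removed while keeping self-stabilisation.

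## Conclusion

We have determined the order of the least population for finite-state diffusion search with fixed 0 < β < α < 1. A search that recovers from arbitrary internal states needs order log N agents, and each rule of this kind fails when the discrimination is too small. These two limitations of SDS are therefore shared by the whole class. With prescribed initial states, one adaptive rule handles every positive discrimination with order log N / log log N agents, and no rule achieves a smaller order.

The results are asymptotic. The constants obtained from Dickson's lemma are not explicit, and those of the rule R are too large for practical use. The lower bounds do not cover agents that compare their positions, as in context-sensitive SDS, or whose probabilities vary with N or with time. We do not know the least population when comparisons are allowed.
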